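\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\mb}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\A}{\mb{A}}
\newcommand{\D}{\mb{D}}
\newcommand{\G}{\mb{G}}
\newcommand{\M}{\mb{M}}
\newcommand{\I}{\mb{I}}
\newcommand{\Y}{\mb{Y}}
\newcommand{\Z}{\mb{Z}}
\newcommand{\bE}{\mb{E}}
\newcommand{\bS}{\mb{S}}
\newcommand{\Del}{\mb{\Delta}}
\newcommand{\Sig}{\mb{\Sigma}}
\newcommand{\T}{\underline{\mb{T}}}
\newcommand{\W}{\underline{\mb{W}}}
\newcommand{\uC}{\underline{\mb{C}}}
\newcommand{\x}{\mb{x}}
\newcommand{\y}{\mb{y}}
\newcommand{\z}{\mb{z}}
\newcommand{\ba}{\mb{a}}
\newcommand{\bv}{\mb{v}}
\newcommand{\bw}{\mb{w}}
\newcommand{\ze}{\boldsymbol{\zeta}}
\newcommand{\et}{\boldsymbol{\eta}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mc{X}}
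\newcommand{\cS}{\mc{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Minimax Lower Bounds for Kronecker-Structured Dictionary Learning Beyond the Coefficient Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Kronecker-structured dictionary represents tensor data through one small factor per mode. The known minimax lower bound for learning such a dictionary under a general coefficient distribution involves that distribution only through the norm of its covariance. This paper replaces the norm by a measure of non-Gaussianity that is never larger and can be smaller by a factor exponential in the order of the tensor. The new bound holds for every coefficient distribution with a covariance, every reference dictionary and every radius. It is evaluated for independent coefficients and for sparse Gaussian coefficients. For independent coefficients that are individually weaker than the noise, a fourth-cumulant estimator attains it near regular tight frames, with constants that do not depend on the order. The resulting rates show that sample complexity is not governed by the number of parameters. In an explicit example with tensors of order $K$ and fixed signal-to-noise ratio, two samples suffice locally for $16\times32$ factors, whereas $16\times48$ factors require $\Omega(1.5^K)$ samples.
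\end{abstract}

\section{Introduction}

Dictionary learning seeks a matrix whose columns, called atoms, explain a set of observed signals as linear combinations. When the signals are images, videos or other tensors, it is natural to take the dictionary to be \textit{Kronecker-structured} (KS), that is, a Kronecker product of $K$ factors of sizes $m_k\times p_k$. The dictionary then has $m=\prod_km_k$ rows and $p=\prod_kp_k$ unit-norm atoms, but only $\nu=\sum_k(m_k-1)p_k$ free parameters.

This paper asks how far the small parameter count translates into a small sample complexity. We give a minimax lower bound that accounts for the fact that the coefficients are hidden, and we identify regimes in which it is attained.

Minimax lower bounds for unstructured dictionaries are due to Jung, Eldar and G\"ortz~\cite{jung}. Shakeri, Bajwa and Sarwate treated KS dictionaries for $K=2$ in~\cite{sbs16} and for all $K$ in~\cite{sbs18}. For $N$ samples, noise variance $\sigma^2$, coefficient covariance $\Sig_x$ and neighborhood radius $r$, their general bound~\cite[Theorem 1]{sbs18} has order at most
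\begin{align}\label{eq:old}
\min\Big\{p,\ \frac{r^2}{K},\ \frac{\sigma^2\nu}{NK\|\Sig_x\|_2}\Big\}.
\end{align}
To our knowledge this is the best published bound for the problem. It is attained in a special case in~\cite{sbs18}, where wider tightness is suggested and left open. Sufficient sample sizes for local recovery appear in~\cite{ssb18,ghassemi}. A related literature concerns independent component analysis, where the role of non-Gaussianity and of fourth cumulants is classical~\cite{comon}. It includes estimators for tensor data with square factors~\cite{virta} and minimax rates for square unstructured mixing~\cite{auddy}. Moment matching has recently been used to study the rotation of a planar overcomplete mixture~\cite{xiao}, colliding atoms in fixed dimension~\cite{peng}, and weak-signal limits of a fixed latent-variable model~\cite{balanov}. These works do not address overcomplete Kronecker products of growing size or order.

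Our main result, Theorem~\ref{thm:gen}, keeps the hypotheses of \eqref{eq:old} and strengthens the conclusion to order
\[
\min\Big\{p,\ r^2,\ \frac{\sigma^2}{N}\sum_{k}\frac{(m_k-1)p_k}{\Gamma_k}\Big\},\qquad \Gamma_k\le\|\Sig_x\|_2,
\]
where $\Gamma_k$ measures the non-Gaussianity of the coefficients that is visible through the noise. The proof of \eqref{eq:old} reveals the coefficients to the estimator, which removes this effect. We reveal nothing. We instead use hypotheses that share one covariance, found with Gromov's waist theorem~\cite{gromov}, and compare them by optimal transport. Theorems~\ref{thm:iid} and~\ref{thm:sparse} make the bound explicit for independent and for sparse Gaussian coefficients, with no incoherence assumption. Theorem~\ref{thm:up} gives an upper bound. Together they show that \eqref{eq:old} can be too small by a factor exponential in $K$, and they locate an exact threshold between constant and exponential sample complexity (Corollary~\ref{cor:order}). All comparisons are order-wise, and no attempt is made to optimize absolute constants.

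\textbf{\textit{Notational Convention:}} Vectors and matrices are set in bold, and tensors are also underlined. We use $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ and $\ip{\cdot}{\cdot}$ for the Frobenius norm and inner product, and $\preceq$ for the positive semidefinite (PSD) order. The symbol $\otimes$ denotes the Kronecker or tensor product, and $\G^{\odot d}$ is the entrywise $d$-th power of $\G$. A correlation matrix is a PSD matrix with unit diagonal. For such a matrix, $\|\G^{\odot d}\|_2$ is nonincreasing in $d\ge1$ by the Schur product theorem. Logarithms are natural and $1/0=\infty$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences. We write $f\asymp g$ when $cg\le f\le Cg$.

\section{Background and Problem Formulation}

The data $\Y=[\y_1,\dots,\y_N]$ are independent copies of
\begin{align}\label{eq:model}
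\y=\D\x+\mb n,\qquad \D=\A_1\otimes\dots\otimes\A_K .
\end{align}
Here $K\ge2$, the factor $\A_k\in\R^{m_k\times p_k}$ has unit-norm columns, and $m_k\ge2$. The coefficient vector $\x\in\R^p$ has a known distribution and is independent of $\mb n\sim\mc N(\mb0,\sigma^2\I)$. We take $\sigma>0$ unless stated otherwise and write $P_\D$ for the law of $\y$. Put $\nu_k=(m_k-1)p_k$. Factor $k$ is called \textit{wide} if $p_k\ge\max\{m_k,4\}$.

As in~\cite{sbs18}, the true dictionary lies in the set $\cX(\D_0,r)$ of KS dictionaries with $\|\D-\D_0\|_F<r$, where $\D_0=\bigotimes_k\A_{0,k}$ is a known KS reference dictionary. For two KS dictionaries $\D,\D'$, let $\theta_k=\|\A_k-\A_k'\|_F^2/(2p_k)$. Then $\|\D-\D'\|_F^2=2p(1-\prod_k(1-\theta_k))$, and hence
\begin{align}\label{eq:geom}
p\sum_k\theta_k\le\|\D-\D'\|_F^2\le2p\sum_k\theta_k .
\end{align}
The left inequality holds if $\sum_k\theta_k\le1$, and the right one if every $\theta_k\le1$.

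Define $r_0^2=p/(8\sum_kp_k)$. If $r\le r_0$ and $\D\in\cX(\D_0,r)$, then $\prod_k\ip{\A_k}{\A_{0,k}}>p/2$. Negating an even number of factors, we may and always do take every $\ip{\A_k}{\A_{0,k}}$ to be positive. With $\D'=\D_0$ we get $e^{-\sum_k\theta_k}>1/2$, so \eqref{eq:geom} and the Cauchy--Schwarz inequality give
\begin{align}\label{eq:local}
\sum_k\|\A_k-\A_{0,k}\|_F\le\frac{r}{2r_0}.
\end{align}

The explicit bounds involve the tensor $\T(\A)=\sum_j\ba_j^{\otimes4}$, formed from the columns $\ba_j$ of $\A$, and the quantities
\[
\phi_k=\frac{\|\T(\A_{0,k})\|_F^2}{p_k},\qquad b_k=\big\|(\A_{0,k}^T\A_{0,k})^{\odot3}\big\|_2,\qquad \phi=\prod_k\phi_k,\qquad b=\max_kb_k .
\]
Since $\|\T(\A)\|_F^2=\sum_{i,j}\ip{\ba_i}{\ba_j}^4$, we have $1\le\phi_k\le b_k$. Unit vectors satisfy
\begin{align}\label{eq:power}
\|\ba^{\otimes d}-\ba'^{\otimes d}\|_F^2=2-2\ip{\ba}{\ba'}^d\le d\,\|\ba-\ba'\|_2^2,
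\end{align}
and summing over columns yields
\begin{align}\label{eq:Tlip}
\|\T(\A_k)-\T(\A_{0,k})\|_F\le2\sqrt{p_k}\,\|\A_k-\A_{0,k}\|_F\le2\|\A_k-\A_{0,k}\|_F\,\|\T(\A_{0,k})\|_F .
\end{align}

\subsection{Minimax risk analysis}

The object of study is
\[
\eps^*=\inf_{\wh\D}\ \sup_{\D\in\cX(\D_0,r)}\E\big\|\wh\D(\Y)-\D\big\|_F^2 .
\]
Like~\cite{jung,sbs16}, we reduce estimation to testing. We use Fano's inequality in the following form~\cite{yu}. If one of $L$ distributions is drawn uniformly and all their pairwise Kullback--Leibler (KL) divergences are at most $a$, then every test errs with probability at least $1-(a+\log2)/\log L$.

The divergences are controlled by the following quantity. Throughout, $\tau=\sigma/\sqrt2$. Let $\G$ be a $p\times p$ correlation matrix, let $\ze\sim\mc N(\mb0,\G)$ be independent of $\x$, and let $\M$ be a $p\times p$ PSD matrix. Set
\begin{align}\label{eq:S}
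\et=\E\big[\x-\M\ze/\tau\ \big|\ \G\x+\tau\ze\big],\qquad \bS_\M(\G)=\E[\et\et^T].
\end{align}
For $\G=\D^T\D$, the vector $\G\x+\tau\ze$ is the matched-filter output $\D^T\y$ at noise level $\tau$. Jensen's inequality gives $\bS_{\mb0}(\G)\preceq\E[\x\x^T]$. If $\x\sim\mc N(\mb0,\M)$, the two vectors inside the conditional expectation are uncorrelated, so $\bS_\M(\G)=\mb0$. Thus $\bS_\M$ measures the observable departure of $\x$ from this Gaussian law.

For two dictionaries $\D,\D'$ we write
\[
\Del=\D'-\D,\qquad \G_t=(1-t)\D^T\D+t\D'^T\D',
\]
and we define
\begin{align}\label{eq:gamma}
\gamma_k(\M)=\sup\frac{\tr\big(\Del\,\bS_\M(\G_t)\Del^T\big)}{\|\Del\|_F^2}.
\end{align}
The supremum is over $t\in[0,1]$ and distinct $\D,\D'\in\cX(\D_0,r)$ that share all factors except the $k$-th.

\subsection{Coefficient distribution}

\subsubsection{General coefficients}
The only assumption is that $\x$ has mean zero and a covariance matrix $\Sig_x$.

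\subsubsection{Independent coefficients}
The entries of $\x$ are independent copies of a symmetric random variable $x$ with variance $\lambda>0$. An example is the Bernoulli--Gaussian model, in which $x$ is $\mc N(0,\sigma_a^2)$ with probability $s/p$ and zero otherwise.

\subsubsection{Sparse Gaussian coefficients}
This is the model of~\cite[Theorem 2]{sbs16}. The support $\cS$ of $\x$ is a uniformly random set of $s$ indices, and the entries on $\cS$ are independent $\mc N(0,\sigma_a^2)$. We put $\lambda=s\sigma_a^2/p$.

In the last two models $\Sig_x=\lambda\I$, and the signal-to-noise ratio is $\SNR=p\lambda/(m\sigma^2)$.

\section{Lower Bound for General Coefficients}

\begin{theorem}\label{thm:gen}
Let the observations follow \eqref{eq:model} with general coefficients, and let $\D_0$, $r>0$ and $N\ge1$ be arbitrary. Choose any PSD matrices $\M_k\in\R^{p_k\times p_k}$ and let $\M=\bigotimes_k\M_k$. Put $\Gamma_k=\min\{\gamma_k(\mb0),\gamma_k(\M)\}$ if factor $k$ is wide, and $\Gamma_k=\gamma_k(\mb0)$ otherwise. Then $\Gamma_k\le\|\Sig_x\|_2$ for all $k$, and
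\begin{align}\label{eq:main}
\eps^*\ge c\,\min\Big\{p,\ r^2,\ \frac{\sigma^2}{N}\sum_{k=1}^K\frac{\nu_k}{\Gamma_k}\Big\}.
\end{align}
\end{theorem}

\textit{Outline of Proof:} Fixing $\A_k\M_k\A_k^T$ imposes about $m_k^2/2$ equations on $\nu_k$ parameters. For a wide factor, some level set of these equations is therefore large enough to hold exponentially many separated hypotheses. Two dictionaries from one level set can be joined by a path of distributions along which the Gaussian part of the motion cancels. What remains of the velocity is $\Del\et$, and this bounds the KL divergence. Finally, Fano's inequality is applied to each factor separately, and the errors add by \eqref{eq:geom}.

The first two steps are the following lemmas. All lemmas in the paper are proved in the Appendix.

\begin{lemma}\label{lem:pack}
There is an absolute constant $c_0>0$ with the following property. For every $k$ and $0<\delta\le1$, there is a finite set $\mc A_k$ of at least $e^{2\nu_k}$ matrices with unit-norm columns such that all distinct $\A,\A'\in\mc A_k$ satisfy
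\[
\|\A-\A_{0,k}\|_F^2\le\delta^2p_k,\qquad \|\A-\A'\|_F^2\ge c_0\delta^2p_k .
\]
If factor $k$ is wide, $\mc A_k$ can be chosen so that $\A\M_k\A^T$ is the same for all $\A\in\mc A_k$.
\end{lemma}

\begin{lemma}\label{lem:kl}
Let $\D,\D'$ have unit-norm columns, and let $\M$ be PSD with $\D\M\D^T=\D'\M\D'^T$. Then
\[
D_{KL}(P_\D\|P_{\D'})\le\frac1{\sigma^2}\sup_{0\le t\le1}\tr\big(\Del\,\bS_\M(\G_t)\Del^T\big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
The inequality $\Gamma_k\le\|\Sig_x\|_2$ follows from $\bS_{\mb0}(\G)\preceq\Sig_x$. The argument below uses $\Gamma_k$ only as an upper bound, so by taking a limit we may assume $\Gamma_k>0$. Let $w_k=\sigma^2\nu_k/(N\Gamma_k)$ and $w=\sum_kw_k$, and define $\delta_k>0$ by
\[
p\delta_k^2=\frac{w_k}{4w}\min\{p,r^2,w\}.
\]
Then $p\delta_k^2\le w_k/4$, $\sum_k\delta_k^2\le1/4$ and $p\sum_k\delta_k^2\le r^2/4$. Take $\mc A_k$ from Lemma~\ref{lem:pack} with $\delta=\delta_k$, and draw the factors $\A_k$ independently and uniformly from these sets. By \eqref{eq:geom}, every resulting dictionary lies in $\cX(\D_0,r)$. Any two of them have $\sum_k\theta_k\le2\sum_k\delta_k^2\le1$, so
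\begin{align}\label{eq:sep}
\|\D-\D'\|_F^2\ge\frac{c_0}{2}\sum_kp\delta_k^2\,1\{\A_k\ne\A_k'\}.
\end{align}

Condition on all factors except the $k$-th. Two of the remaining hypotheses have $\|\Del\|_F^2\le4p\delta_k^2\le w_k$. Lemma~\ref{lem:kl} applies to them with the zero matrix, and also with $\M$ if factor $k$ is wide. The KL divergence between their $N$-sample laws is thus at most $N\Gamma_kw_k/\sigma^2=\nu_k$. By Fano's inequality, any guess of $\A_k$ is wrong with probability at least $1-(\nu_k+\log2)/(2\nu_k)\ge1/7$.

Given an estimator $\wh\D$, let $\widetilde\D$ be a hypothesis nearest to it, so that $\|\widetilde\D-\D\|_F\le2\|\wh\D-\D\|_F$. The factors of $\widetilde\D$ are guesses of the $\A_k$. By \eqref{eq:sep},
\[
\E\|\wh\D-\D\|_F^2\ge\frac{c_0}{56}\sum_kp\delta_k^2=\frac{c_0}{224}\min\{p,r^2,w\}.\qedhere
\]
\end{proof}

\section{Lower Bounds for Independent and Sparse Coefficients}

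For independent coefficients, $\Gamma_k$ is controlled by a scalar quantity. Let $f$ be the density of $x+\tau\zeta$, where $\zeta\sim\mc N(0,1)$ is independent of $x$. Its standardized Fisher information~\cite{jb} is
\[
J=(\lambda+\tau^2)\int\frac{f'(u)^2}{f(u)}\,du-1 .
\]
It is finite and nonnegative, and it vanishes exactly when $x$ is Gaussian.

\begin{theorem}\label{thm:iid}
Let the observations follow \eqref{eq:model} with independent coefficients and wide factors. For every $\D_0$, $r$ and $N$,
\begin{align}\label{eq:iid}
\eps^*\ge c\,\min\Big\{r^2,\ r_0^2,\ \frac{\sigma^2}{\lambda+\sigma^2}\cdot\frac{\nu}{NJ\,(b\phi+J\|\D_0\|_2^2)}\Big\}.
\end{align}
Moreover,
\begin{align}\label{eq:J}
J\le24\,e^{\lambda/\sigma^2}\sigma^{-8}\big(\E[x^4e^{x^2/\sigma^2}]\big)^2 .
\end{align}
\end{theorem}

\textit{Outline of Proof:} Each entry of $\et$ is the conditional expectation of the nonlinear part of a scalar score function. A Hermite expansion writes the covariance of these functions in terms of entrywise powers of $\G$. The first power has a coefficient of order $J^2$, and even powers are absent. The remaining powers factor over the modes.

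\begin{lemma}\label{lem:hermite}
For independent coefficients there are nonnegative numbers $\pi_3,\pi_5,\dots$ and $\pi_\infty$, with sum at most $(\lambda+\tau^2)J$, such that every correlation matrix $\G$ satisfies
\[
\bS_{\lambda\I}(\G)\preceq\tau^2J^2\G+\sum_{d\ge3\text{ odd}}\pi_d\G^{\odot d}+\pi_\infty\I .
\]
\end{lemma}

\begin{lemma}\label{lem:stab}
Let $\D,\D'\in\cX(\D_0,r_0)$ differ in at most one factor. For $t\in[0,1]$ and odd $d\ge3$,
\[
\|\G_t\|_2\le C\|\D_0\|_2^2,\qquad\|\G_t^{\odot3}\|_2\le C\prod_kb_k,\qquad\tr(\Del\G_t^{\odot d}\Del^T)\le Cb\phi\|\Del\|_F^2 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
Shrinking the neighborhood cannot increase $\eps^*$, so assume $r\le r_0$. Since $b\phi\ge1$, Lemmas~\ref{lem:hermite} and~\ref{lem:stab} give
\[
\gamma_k(\lambda\I)\le C(\lambda+\sigma^2)J\big(b\phi+J\|\D_0\|_2^2\big).
\]
Theorem~\ref{thm:gen} now yields \eqref{eq:iid}, because $r_0^2\le p$.

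For \eqref{eq:J}, rescale so that $\tau=1$, and assume that the right side is finite. The ratio of $f$ to the standard normal density is
\[
\ell(u)=\E e^{xu-x^2/2}=\E[e^{-x^2/2}\cosh(xu)]\ge e^{-\lambda/2}.
\]
Put $\psi(u)=u+(1+\lambda)f'(u)/f(u)$. Expanding the square gives $\int\psi^2f=(1+\lambda)J$. Let $\mu_d=\E x^d$ and let $\mathrm{He}_d$ be the monic Hermite polynomials. Their generating function gives
\[
\psi\ell=\ell'-\lambda(u\ell-\ell')=\sum_{d\ge1}(\mu_{d+1}-\lambda d\mu_{d-1})\frac{\mathrm{He}_d}{d!}
\]
in $L^2$ of the Gaussian measure. The terms with $d=1$ or $d$ even vanish. For odd $d$ we have $0\le\lambda\mu_{d-1}\le\mu_{d+1}$, so the bracket is at most $d\mu_{d+1}$ in absolute value. With $x'$ an independent copy of $x$,
\[
J\le e^{\lambda/2}\sum_{d\ge3\text{ odd}}\frac{d^2\mu_{d+1}^2}{d!}
\le\frac32e^{\lambda/2}\,\E\big[x^4x'^4e^{|xx'|}\big]
\le\frac32e^{\lambda/2}\big(\E[x^4e^{x^2/2}]\big)^2 .
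\]
The middle step uses $d^2/d!\le\frac32/(d-3)!$. Undoing the scaling gives \eqref{eq:J}.
\end{proof}

\subsection{Sparse Gaussian coefficients}

When the number of nonzero entries is fixed, the coefficients are dependent and Lemma~\ref{lem:hermite} does not apply. Theorem~\ref{thm:gen} still does.

\begin{theorem}\label{thm:sparse}
Let the observations follow \eqref{eq:model} with sparse Gaussian coefficients, wide factors and $\sigma_a\le\sigma/8$. For every $\D_0$, $r$ and $N$,
\begin{align}\label{eq:sparse}
\eps^*\ge c\,\min\Big\{r^2,\ r_0^2,\ \frac{\nu p^2\sigma^8}{N\beta s^2\sigma_a^8}\Big\},\qquad
\beta=\prod_kb_k+\frac{\|\D_0\|_2^2}{s}+\frac{\|\D_0\|_2^4}{p}.
\end{align}
\end{theorem}

The rate in~\cite[Theorem 2]{sbs16} is $\nu p\sigma^4/(Ns^2\sigma_a^4)$, and it requires a restricted isometry property. The rate in \eqref{eq:sparse} is larger by the factor $(p/\beta)(\sigma/\sigma_a)^4$. One always has $\beta\le3p$. For tight frames with bounded $\prod_kb_k$, the quantity $\beta$ is bounded as soon as $p\le m\min\{s,m\}$.

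\textit{Outline of Proof:} After Gaussian integration by parts, the $j$-th entry of $\et$ measures the effect of placing $j$ in the support. We evaluate this effect by moving a random nonzero entry to position $j$. Its first-order part cancels by sign symmetry, which leaves the following estimate.

\begin{lemma}\label{lem:swap}
For sparse Gaussian coefficients with $\sigma_a\le\sigma/8$, every correlation matrix $\G$ satisfies
\[
\|\bS_{\lambda\I}(\G)\|_2\le\frac{C\lambda^2\sigma_a^4}{\sigma^6}\Big(\|\G^{\odot3}\|_2+\frac{\|\G\|_2}{s}+\frac{\|\G\|_2^2}{p}\Big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Again assume $r\le r_0$. Lemmas~\ref{lem:stab} and~\ref{lem:swap} give $\gamma_k(\lambda\I)\le C\beta\lambda^2\sigma_a^4/\sigma^6$. Insert this and $\lambda=s\sigma_a^2/p$ in \eqref{eq:main}.
\end{proof}

\section{Upper Bound for Independent Coefficients}

For $0<\omega\le1$, call a matrix $\A$ \textit{$\omega$-regular} if every matrix $\bE$ of the same size, with columns $\mb e_j$, satisfies
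\begin{align}\label{eq:reg}
\sum_{i,j}\ip{\ba_i}{\ba_j}^3\ip{\mb e_i}{\mb e_j}+3\sum_{i,j}\ip{\ba_i}{\ba_j}^2\ip{\mb e_i}{\ba_j}\ip{\ba_i}{\mb e_j}\ge\omega\|\bE\|_F^2 .
\end{align}
The left side is one quarter of the squared norm of the derivative of $\T$ at $\A$ in direction $\bE$. So $\A$ is regular for some $\omega$ exactly when this derivative is injective. Set
\[
r_1=\frac{\omega r_0}{12\max_k\|\A_{0,k}\|_2^2},\qquad \bar\sigma^2=\sigma^2+\lambda\|\D_0\|_2^2,\qquad\kappa=\E x^4-3\lambda^2 .
\]

\begin{theorem}\label{thm:up}
Let the observations follow \eqref{eq:model} with independent coefficients and $\sigma\ge0$. Suppose that $\kappa\ne0$, that $\E x^8\le B\lambda\bar\sigma^6$ for some $B\ge1$, and that every $\A_{0,k}$ is $\omega$-regular. Then, for $r\le r_1$ and $N\ge2$,
\[
\eps^*\le\min\Big\{r^2,\ \frac{CBb}{\omega^2}\cdot\frac{\nu\bar\sigma^8}{N\kappa^2\phi}\Big\}.
\]
\end{theorem}

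\textit{Outline of Proof:} Two observations give an unbiased estimate of the fourth cumulant of $\y$, by a device in the spirit of Good's roots-of-unity formula~\cite{good}. Contracting this estimate with the reference in all modes but one leaves a small matrix with low variance. That matrix determines the remaining factor stably.

Both of the following lemmas assume the hypotheses of Theorem~\ref{thm:up}.

\begin{lemma}\label{lem:cum}
Let $\y,\y'$ be independent observations from $\D\in\cX(\D_0,r)$, and let $\uC=\frac12\mathrm{Re}\,(\y+\mathrm i\y')^{\otimes4}$. Then $\E\uC=\kappa\T(\D)$, and $\Var\ip{\W}{\uC}\le CB\bar\sigma^8\|\W\|_F^2$ for every real tensor $\W$.
\end{lemma}

\begin{lemma}\label{lem:inv}
Let $\rho=r_1/(2r_0)$ and $\mb F_k(\Z)=\Z(\Z^T\A_{0,k})^{\odot3}$. Let $\A,\A'$ have unit-norm columns and lie within Frobenius distance $\rho$ of $\A_{0,k}$. Then, for all $\alpha,\alpha'\ge1/2$,
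\[
\|\alpha\mb F_k(\A)-\alpha'\mb F_k(\A')\|_F\ge\frac\omega4\|\A-\A'\|_F .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
The estimator $\wh\D=\D_0$ has risk at most $r^2$. For the other term, let $\wh{\uC}$ be the average of $\uC$ over $\lfloor N/2\rfloor$ disjoint pairs of observations. After grouping indices by mode, $\T(\D)=\bigotimes_l\T(\A_l)$.

Fix $k$. Let $\W_{ij}$ be the product tensor whose component in mode $l\ne k$ is $\T(\A_{0,l})/\|\T(\A_{0,l})\|_F^2$ and whose component in mode $k$ is $\mb u_i\otimes\ba_{0,j}^{\otimes3}$. Here $\mb u_i$ is the $i$-th standard basis vector and $\ba_{0,j}$ is the $j$-th column of $\A_{0,k}$. Then $\|\W_{ij}\|_F^2=p_k\phi_k/(p\phi)$. The $m_k\times p_k$ matrix $\wh{\mb F}_k$ with entries $\ip{\W_{ij}}{\wh{\uC}}/\kappa$ has mean $\alpha_k\mb F_k(\A_k)$, where
\[
\alpha_k=\prod_{l\ne k}\frac{\ip{\T(\A_l)}{\T(\A_{0,l})}}{\|\T(\A_{0,l})\|_F^2}.
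\]
By \eqref{eq:local}, $\sum_l\|\A_l-\A_{0,l}\|_F\le\rho\le1/24$. Hence \eqref{eq:Tlip} gives $\alpha_k\in[1-2\rho,e^{2\rho}]\subset[1/2,2]$.

Let $(\wh\alpha_k,\wh\A_k)$ be a measurable minimizer of $\|\wh{\mb F}_k-\alpha\mb F_k(\A)\|_F$ over $\alpha\in[1/2,2]$ and matrices $\A$ with unit-norm columns and $\|\A-\A_{0,k}\|_F\le\rho$. The true pair is feasible. The triangle inequality and Lemmas~\ref{lem:inv} and~\ref{lem:cum} therefore give
\[
\E\|\wh\A_k-\A_k\|_F^2\le\frac{64}{\omega^2}\,\E\|\wh{\mb F}_k-\alpha_k\mb F_k(\A_k)\|_F^2
\le\frac{CB\bar\sigma^8m_kp_k}{\omega^2N\kappa^2}\cdot\frac{p_kb}{p\phi}.
\]
For $\wh\D=\bigotimes_k\wh\A_k$, the right inequality in \eqref{eq:geom} gives $\|\wh\D-\D\|_F^2\le\sum_k(p/p_k)\|\wh\A_k-\A_k\|_F^2$. Since $m_kp_k\le2\nu_k$, the claim follows.
\end{proof}

\subsection{Matching rates}

Recall that $\A_{0,k}$ is a tight frame if $\A_{0,k}\A_{0,k}^T=(p_k/m_k)\I$.

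\begin{cor}\label{cor:rate}
Let the reference factors be wide $\omega$-regular tight frames. Let $r\le r_1$, $N\ge2$ and $\SNR\le\SNR_0<\infty$.
\begin{enumerate}
\item[(a)] For Bernoulli--Gaussian coefficients with $s\le p/2$ and $\sigma_a\le\sigma/2$,
\[
\eps^*\asymp\min\Big\{r^2,\ \frac{\nu p^2s^2}{N\phi\,m^4\SNR^4}\Big\}.
\]
\item[(b)] Let the coefficients be independent with a fixed law that has $\lambda=1$, $\kappa\ne0$ and $\E e^{tx^2}<\infty$ for some $t>0$. If $p/m$ exceeds a constant, then
\[
\eps^*\asymp\min\Big\{r^2,\ \frac{\nu}{N\phi}\Big(\frac pm\Big)^4\Big(1+\frac1\SNR\Big)^4\Big\}.
\]
\item[(c)] If the law in (b) is the convolution of some law with a nondegenerate Gaussian, then (b) holds uniformly over all $\SNR\le\infty$, including $\sigma=0$.
\end{enumerate}
The constants depend only on $b$, $\omega$, on $\SNR_0$ in (a) and (b), and on the law in (b) and (c). The lower bounds hold for all $r\le r_0$ and $N\ge1$ without regularity.
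\end{cor}

\begin{proof}
Constants in this proof have the dependence just stated. We have $\|\D_0\|_2^2=p/m$, so $\bar\sigma^2=\sigma^2(1+\SNR)$.

(a) Here $\lambda\le\sigma^2$ and $\E[x^4e^{x^2/\sigma^2}]\le17(s/p)\sigma_a^4$. By \eqref{eq:J}, $J\le C(s/p)^2(\sigma_a/\sigma)^8$, and hence $Jp/m\le C\,\SNR\le C$. Theorem~\ref{thm:iid} gives the lower bound. For the upper bound use Theorem~\ref{thm:up} with $\kappa=3(s/p)(1-s/p)\sigma_a^4$ and $\E x^8=105\lambda\sigma_a^6\le2\lambda\bar\sigma^6$.

(b) Now $\sigma^2\ge p/(m\,\SNR_0)$ is large, so \eqref{eq:J} gives $J\le C\sigma^{-8}$ and $Jp/m\le C$. Also $\sigma^2\asymp\bar\sigma^2=(p/m)(1+1/\SNR)$. Apply Theorem~\ref{thm:iid}, and Theorem~\ref{thm:up} with $B=\E x^8$.

(c) The upper bound is unchanged. Write $x=x^\circ+\sigma_0g$ with $g\sim\mc N(0,1)$ independent of $x^\circ$. Then $x^\circ$ is symmetric and nondegenerate, and $\E e^{t(x^\circ)^2}\le\E e^{tx^2}$. By \eqref{eq:local}, every $\D\in\cX(\D_0,r_0)$ has least singular value at least
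\[
\sqrt{p/m}\,\prod_k(1-\|\A_k-\A_{0,k}\|_F)\ge\tfrac12\sqrt{p/m}.
\]
When the $\M_k$ are positive multiples of the identity, all hypotheses in the proof of Theorem~\ref{thm:gen} have the same $\D\D^T$. Their observations can thus be produced from the model with coefficients $x^\circ$ and noise variance $\sigma_*^2=\sigma^2+\sigma_0^2p/(4m)$ by adding independent Gaussian noise whose covariance does not depend on the hypothesis. The lower bound \eqref{eq:iid} therefore holds with $(x^\circ,\sigma_*)$ in place of $(x,\sigma)$. Since $\sigma_*^2\asymp\bar\sigma^2\ge p/m$, the computation in (b) applies.
\end{proof}

\begin{cor}\label{cor:order}
Fix a wide tight frame $\A\in\R^{n\times n'}$ with unit-norm columns and $n'>n$, and let $\D_0=\A^{\otimes K}$. Fix a coefficient law and an $\SNR$ as in Corollary~\ref{cor:rate}(b) or (c). Define
\[
\Lambda=\frac{(n'/n)^4}{\sum_{i,j}\ip{\ba_i}{\ba_j}^4}.
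\]
For all large $K$ the following hold, with constants independent of $K$, $N$ and $r$.
\begin{enumerate}
\item[(a)] For every $r$ and $N$, $\ \eps^*/p\ge c\min\{1,\ r^2/p,\ \Lambda^K/N\}$.
\item[(b)] If $\A$ is regular, then $r_1^2\asymp p/K$, and $\eps^*/p\asymp\min\{r^2/p,\ K\Lambda^K/N\}$ for $r\le r_1$ and $N\ge2$.
\end{enumerate}
\end{cor}

\begin{proof}
We have $(p/m)^4/(p\phi)=\Lambda^K$ and $\nu=K\nu_1$, while $b$ and $\omega$ do not depend on $K$. So (b) is Corollary~\ref{cor:rate}. For (a), restrict the class to dictionaries whose last $K-1$ factors equal $\A$, and restrict the supremum in \eqref{eq:gamma} accordingly. The lower-bound proofs then run with sums over $k$ reduced to the term $k=1$. This replaces $\nu$ by $\nu_1$ and $r_0^2$ by $p/(8n')$.
\end{proof}

The ratio $\eps^*/p$ is the mean squared error per atom. If $\Lambda<1$ and $\A$ is regular, two samples make it exponentially small on $\cX(\D_0,r_1)$. If $\Lambda>1$, exponentially many samples are needed to bring it below a small fraction of its trivial value.

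Both cases occur. Let $\A$ consist of $L$ mutually unbiased orthonormal bases of $\R^n$, so that atoms from different bases have inner product $\pm n^{-1/2}$. This is a tight frame with $\|\A\|_2^2=L$. Its Gram matrix $\G$ satisfies $\G^{\odot3}=\I+(\G-\I)/n$, so the first sum in \eqref{eq:reg} is at least $(1-1/n)\|\bE\|_F^2$. The diagonal terms of the second sum are nonnegative, and the others total at least $-\|\A^T\bE\|_F^2/n$. For $3L+1<n$ we may therefore take
\[
\omega=1-\frac{3L+1}{n},\qquad\text{and we have}\qquad\Lambda=\frac{L^3}{n+L-1}.
\]
In $\R^4$, three such bases are the standard basis and the vectors $\frac12(1,\pm1,\pm1,\pm1)$ split by the parity of their minus signs. Their Kronecker squares give three such bases of $\R^{16}$. With $n=16$, two bases give $\Lambda=8/17$ and three bases give $\Lambda=3/2$.

\section{Discussion and Conclusion}

\begin{table}[t]
\renewcommand{\arraystretch}{2.4}
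\caption{Order of the $N$-dependent term in lower bounds on the minimax risk (factors depending only on $K$ are omitted from the earlier bounds)}
\label{tab}
\centering
\begin{tabular}{|l|c|c|}
\hline
\textbf{Coefficients} & \textbf{Earlier}~\cite{sbs16,sbs18} & \textbf{This paper}\\
\hline
General (Theorem~\ref{thm:gen}) & $\dfrac{\sigma^2\nu}{N\|\Sig_x\|_2}$ & $\dfrac{\sigma^2}{N}\sum_k\dfrac{\nu_k}{\Gamma_k}$\\[1ex]
\hline
Sparse Gaussian (Theorem~\ref{thm:sparse}) & $\dfrac{\nu p}{Nm\,\SNR}+\dfrac{\nu p}{Nm^2\SNR^2}$ & $\dfrac{\nu p^2s^2}{N\beta m^4\SNR^4}$\\[1ex]
\hline
Bernoulli--Gaussian (Corollary~\ref{cor:rate}(a)) & $\dfrac{\nu p}{Nm\,\SNR}$ & $\dfrac{\nu p^2s^2}{N\phi m^4\SNR^4}$, attained\\[1ex]
\hline
Fixed law (Corollary~\ref{cor:rate}(b), (c)) & $\dfrac{\nu p}{Nm\,\SNR}$ & $\dfrac{\nu p^4}{N\phi m^4}\Big(1+\dfrac1\SNR\Big)^4$, attained\\[1ex]
\hline
\end{tabular}
\end{table}

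Table~\ref{tab} compares the bounds, each under the hypotheses of the result cited. The risk remains proportional to the number of parameters, but the information that a sample carries about each parameter can be far smaller than the covariance suggests. Tight frames have $\phi\le p/m$, so the gain in the last row is at least of order $(p/m)^2$. It is of order $(p/m)^3$ or more when $\phi$ is bounded. In the setting of Corollary~\ref{cor:order}, the bound \eqref{eq:old} allows a per-atom error of order $n^{-K}/N$ and vanishes in the absence of noise. The true local error has order $K\Lambda^K/N$, up to the trivial cap. A dictionary with $O(K)$ parameters can therefore require exponentially many samples, and for laws with a Gaussian component this remains so without noise.

The results have limits. The matching upper bound is local, and it assumes independent coefficients and regular factors. For exactly $s$-sparse coefficients we prove only a lower bound. The threshold in Corollary~\ref{cor:order} concerns a fixed coefficient law, under which a constant fraction of the coefficients is active. When the coefficients are sparse and individually much stronger than the noise, we claim no gain over \eqref{eq:old} beyond the removal of the factors $1/K$. Natural next questions are the exponent in $K$ for factors that are not regular, and whether the same rates can be reached without a reference dictionary.

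\appendix

\begin{proof}[Proof of Lemma~\ref{lem:pack}]
Write $n=\nu_k$. For each column $\ba_{0,j}$ of $\A_{0,k}$, let the columns of $\mb U_j$ be an orthonormal basis of its orthogonal complement. Split $\bw\in(0,1)^n$ into blocks $\bw_j\in\R^{m_k-1}$, and let $\A(\bw)$ have the unit-norm columns
\[
\sqrt{1-\|\bv_j\|_2^2}\;\ba_{0,j}+\mb U_j\bv_j,\qquad\bv_j=\frac{\delta\,\bw_j}{\sqrt{2(m_k-1)}} .
\]
Each column is at squared distance at most $2\|\bv_j\|_2^2\le\delta^2$ from $\ba_{0,j}$. Also,
\begin{align}\label{eq:chart}
\|\A(\bw)-\A(\bw')\|_F^2\ge\frac{\delta^2p_k}{2n}\|\bw-\bw'\|_2^2 .
\end{align}

We use Gromov's Gaussian waist theorem~\cite{gromov}, as stated in~\cite[Theorem 1.1]{klartag}. If $1\le q\le n$ and $F:\R^n\to\R^q$ is continuous, then some fiber of $F$ has the following property: for every $t>0$, the standard Gaussian measure of its $t$-neighborhood is at least the standard Gaussian measure of the centered ball of radius $t$ in $\R^q$. We transfer this to the cube as in~\cite{klartag}. The map $\Phi:\R^n\to(0,1)^n$ that applies the normal distribution function to each coordinate is $1$-Lipschitz and sends Gaussian measure to Lebesgue measure.

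Suppose that factor $k$ is wide. Then $q=m_k(m_k+1)/2\le5n/6$. Apply the theorem to $F(\mb g)=\A(\Phi(\mb g))\M_k\A(\Phi(\mb g))^T$, and let $\mc Z$ be the image of the resulting fiber under $\Phi$. Put $a=(18e^2)^{-6}$ and $t=a\sqrt n$. The ball of radius $t$ in $\R^q$ contains $[-a,a]^q$, whose Gaussian measure is at least $(a/2)^q$. So the $t$-neighborhood of $\mc Z$ has volume at least $(a/2)^{5n/6}$. If factor $k$ is not wide, the same volume bound holds for $\mc Z=(0,1)^n$.

Take a maximal $t$-separated subset of $\mc Z$. The balls of radius $2t$ around its points cover the $t$-neighborhood of $\mc Z$, and each has volume at most $(2a\sqrt{2\pi e})^n\le(9a)^n$. The subset thus has at least $(a^{-1/6}/18)^n=e^{2n}$ points. By \eqref{eq:chart}, its image under $\bw\mapsto\A(\bw)$ has the required properties with $c_0=a^2/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kl}]
We use the Benamou--Brenier inequality~\cite{bb} in the form of~\cite[Theorem 8.3.1]{ags}. Let $(\mu_t)_{0\le t\le1}$ be a weakly continuous curve of probability measures on $\R^m$ with finite second moments. Suppose that a Borel vector field $\bv_t$ satisfies $\frac{d}{dt}\int h\,d\mu_t=\int\ip{\nabla h}{\bv_t}\,d\mu_t$ for all smooth compactly supported $h$. Then the quadratic Wasserstein distance obeys $W_2(\mu_0,\mu_1)\le\int_0^1\|\bv_t\|_{L^2(\mu_t)}dt$.

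Let $\z,\z''\in\R^m$ and $\z'\in\R^p$ be standard Gaussian vectors, independent of each other and of $\x$. Put $\D_{(t)}=\D+t\Del$, and let $\mu_t$ be the law of
\[
\y_t=\D_{(t)}\x+\tau\z+\sqrt{t(1-t)}\,\Del\M^{1/2}\z' .
\]
By hypothesis, the matrix
\[
\D_{(t)}\M\D_{(t)}^T+t(1-t)\Del\M\Del^T=(1-t)\D\M\D^T+t\D'\M\D'^T
\]
is constant in $t$. Differentiation gives $(1-2t)\Del\M\Del^T=-\Del\M\D_{(t)}^T-\D_{(t)}\M\Del^T$. Using Gaussian integration by parts first in $\z'$ and then in $\z$,
\begin{align*}
\frac d{dt}\E h(\y_t)&=\E\ip{\nabla h(\y_t)}{\Del\x}+\tfrac12(1-2t)\,\E\ip{\nabla^2h(\y_t)}{\Del\M\Del^T}\\
&=\E\ip{\nabla h(\y_t)}{\Del\x}-\E\ip{\nabla^2h(\y_t)}{\Del\M\D_{(t)}^T}\\
&=\E\ip{\nabla h(\y_t)}{\Del(\x-\M\D_{(t)}^T\z/\tau)}.
\end{align*}
We may thus take $\bv_t(\y_t)=\Del\,\E[\x-\M\D_{(t)}^T\z/\tau\mid\y_t]$. Bayes' formula gives a version that is jointly continuous in $t$ and $\y_t$.

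Now fix $t$ and set
\[
\mb U=\begin{bmatrix}\D_{(t)}\\ \sqrt{t(1-t)}\,\Del\end{bmatrix},\qquad\tilde\z=\begin{bmatrix}\z\\ \z''\end{bmatrix},\qquad\ze=\mb U^T\tilde\z .
\]
Then $\mb U^T\mb U=\G_t$. Since $\z''$ is centered and independent of $\y_t$, we may replace $\D_{(t)}^T\z$ by $\ze$ in the formula for $\bv_t$. The vector $\y_t$ is a function of $\mb U\x+\tau\tilde\z$ and $\z'$. These in turn are determined by $\G_t\x+\tau\ze$, by the component of $\tilde\z$ orthogonal to the range of $\mb U$, and by $\z'$. The last two are jointly independent of $(\x,\ze)$. The tower property gives $\bv_t(\y_t)=\Del\,\E[\et\mid\y_t]$, with $\et$ as in \eqref{eq:S} for $\G=\G_t$. Hence
\[
\E\|\bv_t(\y_t)\|_2^2\le\tr\big(\Del\,\bS_\M(\G_t)\Del^T\big).
\]

Finally, $P_\D$ and $P_{\D'}$ are the convolutions of $\mu_0$ and $\mu_1$ with $\mc N(\mb0,\tau^2\I)$. Joint convexity of the KL divergence, applied along an optimal coupling, gives the standard bound $D_{KL}(P_\D\|P_{\D'})\le W_2(\mu_0,\mu_1)^2/(2\tau^2)$. Since $2\tau^2=\sigma^2$, the lemma follows.
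\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hermite}]
Let $v=\lambda+\tau^2$ and $u=x+\tau\zeta$. Since $\E[\zeta\mid u]=-\tau f'(u)/f(u)$,
\[
\psi(u):=\E[x-\lambda\zeta/\tau\mid u]=u+vf'(u)/f(u).
\]
The identity $\E[uf'(u)/f(u)]=-1$ then gives $\E\psi(u)^2=vJ$ and $\E[\psi(u)\zeta]=-\tau J$.

Put $R_j=\psi(x_j+\tau\zeta_j)$, and let $\mb g_j$ be the $j$-th column of $\G$. In the decomposition
\[
\G\x+\tau\ze=\mb g_j(x_j+\tau\zeta_j)+\Big[\sum_{i\ne j}\mb g_ix_i+\tau(\ze-\mb g_j\zeta_j)\Big],
\]
the bracket is independent of $(x_j,\zeta_j)$. Conditioning first on $x_j+\tau\zeta_j$ and the bracket shows that $\eta_j=\E[R_j\mid\G\x+\tau\ze]$. Therefore $\bS_{\lambda\I}(\G)\preceq(\E R_iR_j)_{i,j}$.

The function $\bar\psi(\zeta)=\E_x\psi(x+\tau\zeta)$ is odd. Its coefficients $c_d$ in the orthonormal Hermite basis vanish for even $d$, and they satisfy $c_1=-\tau J$ and $\sum_dc_d^2\le vJ$. For $i\ne j$, independence of $x_i$ and $x_j$ and Mehler's formula give
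\[
\E R_iR_j=\E\bar\psi(\zeta_i)\bar\psi(\zeta_j)=\sum_dc_d^2G_{ij}^d .
\]
The diagonal entries equal $vJ$. Take $\pi_d=c_d^2$ and $\pi_\infty=vJ-\sum_dc_d^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
Let $\D$ and $\D'$ share all factors except possibly the $k$-th. Then $\G_t=\bigotimes_l\G_{l,t}$, where $\G_{l,t}=(1-t)\A_l^T\A_l+t\A_l'^T\A_l'$. Put $\rho_l=\max\{\|\A_l-\A_{0,l}\|_F,\|\A_l'-\A_{0,l}\|_F\}$. By \eqref{eq:local}, $\sum_l\rho_l\le1$.

The matrix $\G_{l,t}$ is the Gram matrix of the unit vectors $(\sqrt{1-t}\,\ba_j,\sqrt t\,\ba_j')$ built from the columns of $\A_l$ and $\A_l'$. Likewise, $\A_{0,l}^T\A_{0,l}$ is the Gram matrix of the vectors $(\sqrt{1-t}\,\ba_{0,j},\sqrt t\,\ba_{0,j})$. The squared distances between corresponding vectors sum to at most $\rho_l^2$. Passing to $d$-th tensor powers and using \eqref{eq:power},
\[
\|\G_{l,t}^{\odot d}\|_2^{1/2}\le\|(\A_{0,l}^T\A_{0,l})^{\odot d}\|_2^{1/2}+\sqrt d\,\rho_l\le e^{\sqrt d\rho_l}\|(\A_{0,l}^T\A_{0,l})^{\odot d}\|_2^{1/2}.
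\]
Multiplying over $l$ with $d=1$ and with $d=3$ proves the first two claims.

For the third, let $\Del_k=\A_k'-\A_k$, so that $\|\Del\|_F^2=(p/p_k)\|\Del_k\|_F^2$. For odd $d\ge3$,
\[
\tr(\Del\G_t^{\odot d}\Del^T)=\tr(\Del_k\G_{k,t}^{\odot d}\Del_k^T)\prod_{l\ne k}\sum_{i,j}(\A_l^T\A_l)_{ij}^{d+1}
\le\|\Del\|_F^2\,\|\G_{k,t}^{\odot3}\|_2\prod_{l\ne k}\frac{\|\T(\A_l)\|_F^2}{p_l}.
\]
We have $\|\G_{k,t}^{\odot3}\|_2\le Cb$, and by \eqref{eq:Tlip} the last product is at most $\prod_{l\ne k}e^{4\rho_l}\phi_l\le C\phi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:swap}]
If $s=p$, then $\x$ is Gaussian and $\bS_{\lambda\I}=\mb0$. So let $s<p$, and rescale so that $\tau=1$ and $\sigma_a^2\le1/32$. Write $\G=\mb U^T\mb U$, where $\mb U$ has unit columns $\mb u_j$. Let $\z$ be standard Gaussian, $\ze=\mb U^T\z$ and $\y=\mb U\x+\z$. Fix a unit vector $\mb q\in\R^p$ and a bounded measurable $h$, and put $I_j=\E[h(\y)(x_j-\lambda\zeta_j)]$. Since $\G\x+\ze=\mb U^T\y$, by duality it suffices to bound $(\sum_jq_jI_j)^2/\E h(\y)^2$.

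\textit{Step 1: norms of power series.} For a power series $g(\bw)=\sum_d\ip{g_d}{\bw^{\otimes d}}$ with symmetric coefficient tensors $g_d$, define the Fock norms $\|g\|_{(a)}^2=\sum_da^dd!\,\|g_d\|_F^2$. The function $H(\bv)=\E h(\bv+\z)$ is entire, and Parseval's identity for Hermite polynomials gives $\sum_d\|\nabla^dH(\bv)\|_F^2/d!=\E h(\bv+\z)^2$. Hence $g(\nabla)H=\sum_d\ip{g_d}{\nabla^dH}$ satisfies
\begin{align}\label{eq:fock}
|g(\nabla)H(\bv)|\le\|g\|_{(1)}\big(\E h(\bv+\z)^2\big)^{1/2}.
\end{align}
Symmetrization does not increase the Frobenius norm, so $\|(g\tilde g)_n\|_F\le\sum_d\|g_d\|_F\|\tilde g_{n-d}\|_F$. The Cauchy--Schwarz inequality and $\sum_d\binom nd=2^n$ then give
\begin{align}\label{eq:prod}
\|g\tilde g\|_{(1)}\le\|g\|_{(2)}\|\tilde g\|_{(2)} .
\end{align}

\textit{Step 2: moving one entry.} Let $\partial_j=\ip{\mb u_j}{\nabla}$. Integration by parts in $x_j$ and in $\z$ gives
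\[
I_j=\sigma_a^2\,\E\big[(1\{j\in\cS\}-s/p)\,\partial_jH(\mb U\x)\big]
=\lambda\Big(1-\frac sp\Big)\Big(\E[\partial_jH(\mb U\x)\mid j\in\cS]-\E[\partial_jH(\mb U\x)\mid j\notin\cS]\Big).
\]
Let $i$ be uniform on $\cS$. Given $j\notin\cS$, moving the entry $x_i$ to position $j$ produces the law of $\x$ given $j\in\cS$. Since $e^{a\partial_j}$ is translation by $a\mb u_j$,
\[
I_j=\lambda\,\E\big[1\{j\notin\cS\}\,\partial_j(e^{x_i\partial_j}-e^{x_i\partial_i})H(\mb U\x-x_i\mb u_i)\big].
\]
Given $\cS$ and $i$, the variable $x_i$ is symmetric and independent of $\mb U\x-x_i\mb u_i$. So both exponentials may be replaced by hyperbolic cosines. Write $w_j=\ip{\mb u_j}{\bw}$ and use $e^{-t}(\cosh t-1)=\frac12(1-e^{-t})^2$. This gives $\sum_jq_jI_j=\lambda\,\E[(\Psi_1-\Psi_2\Psi_3)(\nabla)H(\mb U\x)]$, where
\[
\Psi_1=\frac1s\sum_{i\in\cS}e^{-x_iw_i}\sum_{j\notin\cS}q_jw_j\big(\cosh(x_iw_j)-1\big),\qquad
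\Psi_2=\sum_{j\notin\cS}q_jw_j,\qquad
\Psi_3=\frac1{2s}\sum_{i\in\cS}(1-e^{-x_iw_i})^2 .
\]

\textit{Step 3: estimates.} For $\xi\sim\mc N(0,\sigma_a^2)$ we have $\E[\xi^4e^{8\xi^2}]\le17\sigma_a^4$. Also $\|\sum_{j\notin\cS}q_j\mb u_j^{\otimes d}\|_F^2\le\|\G^{\odot d}\|_2$. Thus $\|\Psi_2\|_{(2)}^2\le2\|\G\|_2$, and
\[
\Big\|\sum_{j\notin\cS}q_jw_j(\cosh(x_iw_j)-1)\Big\|_{(2)}^2
\le\|\G^{\odot3}\|_2\sum_{d\ge2}\frac{2^{d+1}(d+1)x_i^{2d}}{d!}\le12\|\G^{\odot3}\|_2\,x_i^4e^{2x_i^2}.
\]
Since $\|e^{-x_iw_i}\|_{(2)}^2=e^{2x_i^2}$, inequality \eqref{eq:prod} and convexity give $\E\|\Psi_1\|_{(1)}^2\le C\sigma_a^4\|\G^{\odot3}\|_2$.

The $d$-th Taylor coefficient of $\frac12(1-e^{-t})^2$ vanishes for $d<2$ and is at most $2^d/d!$ in absolute value. Therefore
\[
\|\Psi_3\|_{(2)}^2\le\frac1{s^2}\sum_{i,i'\in\cS}G_{ii'}^2\sum_{d\ge2}\frac{(8|x_ix_{i'}|)^d}{d!}
\le\frac{32}{s^2}\sum_{i,i'\in\cS}G_{ii'}^2\,x_i^2x_{i'}^2e^{4x_i^2+4x_{i'}^2}.
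\]
Two distinct indices both lie in $\cS$ with probability at most $(s/p)^2$, and $\|\G\|_F^2\le p\|\G\|_2$. So $\E\|\Psi_3\|_{(2)}^2\le C\sigma_a^4(1/s+\|\G\|_2/p)$.

Combining these estimates with \eqref{eq:fock}, \eqref{eq:prod} and the Cauchy--Schwarz inequality,
\[
\Big(\sum_jq_jI_j\Big)^2\le C\lambda^2\sigma_a^4\Big(\|\G^{\odot3}\|_2+\frac{\|\G\|_2}s+\frac{\|\G\|_2^2}p\Big)\,\E h(\y)^2 .
\]
Undoing the scaling introduces the factor $\tau^{-6}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cum}]
Write $\y+\mathrm i\y'=\sum_j\xi_j\bv_j$, where the unit vectors $\bv_j$ run through the atoms of $\D$ and the standard basis of $\R^m$. The complex variables $\xi_j$ are independent. The real and imaginary parts of $\xi_j$ are independent, symmetric and identically distributed, with variance $\lambda_j\in\{\lambda,\sigma^2\}$. So $\mathrm i\xi_j$ has the same law as $\xi_j$, and $\E[\xi_j^a\bar\xi_j^{a'}]=0$ unless $a\equiv a'\pmod4$. Moreover, $\E\xi_j^4$ equals $2\kappa$ for an atom and $0$ for a noise coordinate. This gives the mean.

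For the variance we may assume that $\W$ is symmetric. Expand $\ip{\W}{(\y+\mathrm i\y')^{\otimes4}}$ into monomials of degree four in the $\xi_j$. Distinct monomials are uncorrelated. Indeed, the congruence above leaves only the pairs $\xi_i^4,\xi_j^4$ with $i\ne j$, and these are independent. The multinomial coefficients are at most $24$. Viewing $\W$ as a vector, we obtain
\[
\Var\ip{\W}{\uC}\le C\sum_{a_1+\dots+a_n=4}\ip{\W}{(\mb Q_{a_1}\otimes\dots\otimes\mb Q_{a_n})\W},\qquad
\mb Q_a=\sum_j\E|\xi_j|^{2a}(\bv_j\bv_j^T)^{\otimes a},
\]
where the sum is over partitions of $4$ into positive parts.

By H\"older's inequality, $\E|\xi_j|^{2a}\le C\lambda_j(B\bar\sigma^6)^{(a-1)/3}$ for $1\le a\le4$. Further, $(\bv_j\bv_j^T)^{\otimes a}\preceq\bv_j\bv_j^T\otimes\I$, and Lemma~\ref{lem:stab} gives
\[
\sum_j\lambda_j\bv_j\bv_j^T=\lambda\D\D^T+\sigma^2\I\preceq C\bar\sigma^2\I .
\]
Hence $\|\mb Q_a\|_2\le CB^{(a-1)/3}\bar\sigma^{2a}$, and each partition contributes at most $CB\bar\sigma^8\|\W\|_F^2$.
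\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inv}]
Drop the index $k$. Put $\G=\A_0^T\A_0$ and $\mb H=\Z^T\A_0$. The inner product of $\bE$ with the derivative of $\mb F$ at $\Z$ in direction $\bE$ is
\[
Q_\Z(\bE)=\sum_{i,j}H_{ij}^3\ip{\mb e_i}{\mb e_j}+3\sum_{i,j}H_{ij}^2\ip{\mb e_i}{\ba_{0,j}}\ip{\z_i}{\mb e_j}.
\]
By \eqref{eq:reg}, $Q_{\A_0}(\bE)\ge\omega\|\bE\|_F^2$.

Suppose that the columns $\z_i$ have norm at most one and that $\|\Z-\A_0\|_F\le\rho$. Then $|H_{ij}|\le1$, $|H_{ij}-G_{ij}|\le\rho$ and $\|\mb H-\G\|_F\le\rho\|\A_0\|_2$. Since $\|\A_0\|_2\ge1$,
\begin{align*}
|Q_\Z(\bE)-Q_{\A_0}(\bE)|&\le3\|\mb H-\G\|_F\|\bE\|_F^2+6\rho\|\A_0^T\bE\|_F^2+3\|\A_0^T\bE\|_F\|(\Z-\A_0)^T\bE\|_F\\
&\le12\rho\|\A_0\|_2^2\|\bE\|_F^2\le\frac\omega2\|\bE\|_F^2 .
\end{align*}
So $Q_\Z(\bE)\ge\frac\omega2\|\bE\|_F^2$ for all such $\Z$.

Let $\Z_1=\alpha^{1/4}\A$ and $\Z_2=\alpha'^{1/4}\A'$. Every point of the segment between them has the form $a\Z$, where $a\ge2^{-1/4}$ and $\Z$ is a convex combination of $\A$ and $\A'$. The map $\mb F$ is homogeneous of degree four, so $Q_{a\Z}=a^3Q_\Z$. Integrating along the segment gives
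\[
\|\alpha\mb F(\A)-\alpha'\mb F(\A')\|_F=\|\mb F(\Z_1)-\mb F(\Z_2)\|_F\ge2^{-3/4}\,\frac\omega2\,\|\Z_1-\Z_2\|_F .
\]
Unit vectors satisfy $\|a\ba-a'\ba'\|_2^2=(a-a')^2+aa'\|\ba-\ba'\|_2^2$. Hence $\|\Z_1-\Z_2\|_F\ge2^{-1/4}\|\A-\A'\|_F$, which completes the proof.
\end{proof}

\end{document}
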